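\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Withholding Information from a Posterior Sampler in Episodic Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much an opponent can take from a posterior sampling agent in an episodic zero-sum Markov game when it knows no more than the agent does, but can influence what the agent observes. For a fixed prior, the worst-case answer is of order $\log^3K$ over $K$ episodes. We prove that in every finite game with Dirichlet priors, or smooth reweightings of them, unmodified posterior sampling has expected regret $\mathcal{O}(\log^3K)$ against every learning algorithm. Earlier guarantees grow as $\sqrt K$. We then give a $3\times2$ game with a uniform prior in which a simple deterministic opponent forces regret $\Omega(\log^3K)$ by withholding observations of one entry. In that game the best achievable guarantee is $\Theta(\log^2K)$, and the regret in self-play is $\mathcal{O}(\log^2K)$. There, posterior sampling is suboptimal by exactly one logarithmic factor.
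\end{abstract}

\begin{IEEEkeywords}
Posterior Sampling, Markov Games, Bayesian Regret
\end{IEEEkeywords}

\section{Introduction}
In a zero-sum Markov game \cite{shapley}, two players with opposite interests jointly control a Markov chain. When the model is unknown, posterior sampling \cite{thompson,osband} offers a simple way to play: draw a model from the posterior, solve it, and follow its equilibrium policy for one episode. Yueh, Zhao, Nayyar and Jain \cite{yueh} showed that this rule has expected regret $\tilde{\mathcal{O}}(HS\sqrt{ABHK})$ over $K$ episodes of length $H$, with $S$ states and $A,B$ actions. They obtain the same bound in self-play and against an arbitrary learning algorithm.

A single agent decides for itself which parts of the model to observe. In a game, the opponent shares this decision. An opponent with the same prior and the same data has no secret to exploit, but it can refuse to let part of the model be observed. The bound of \cite{yueh} does not show whether this power is worth anything. To find out, we fix the prior and let $K$ grow. The benchmark is then $\log^2K$, the optimal Bayesian regret for bandits with a smooth prior \cite{lai}.

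In this paper, we show that the opponent's power is worth one more logarithm. For the algorithm and the regret of \cite{yueh}, and for a class of priors that includes the one in its experiments, we prove that
\[
\sup_{\text{opponents}}\E[\Reg(K)]=\mathcal{O}(\log^3K).
\]
The exponent does not depend on the size of the game, and we assume neither gaps nor uniqueness of equilibria. The exponent $3$ is attained in matching pennies with one additional action of unknown quality. The opponent lets the agent almost rule out this action, and then holds back the evidence that would settle the matter. The agent keeps trying the action, each time on the strength of a sample that overrates it. A different algorithm guarantees $\mathcal{O}(\log^2K)$ in the same game, so the extra loss is caused by posterior sampling itself.

\emph{Related Literature:}
The closest works are \cite{yueh} and its average-reward predecessor \cite{jahromi}. Their square-root bounds, like the single-agent bounds of \cite{osband,goo}, hold uniformly over priors. For a fixed prior, Lai \cite{lai} established the $\log^2K$ law for bandits. Atsidakou et al.\ \cite{atsidakou} proved finite-time versions for upper confidence bound algorithms and left posterior sampling open. We borrow from these two papers the step of integrating an inverse gap over the prior.

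For matrix games, O'Donoghue, Lattimore and Osband \cite{odonoghue} showed that an opponent who \emph{knows the true game} can force linear regret on posterior sampling by never revealing an entry. Our opponent also withholds observations, but has no such knowledge. Abe, Ariu and Wang \cite{abe} bound the duality gap when one sample determines both players' strategies in a fixed game with a unique equilibrium. Maiti, Jamieson and Ratliff \cite{maiti} and Zhang \cite{zhang} design other algorithms with instance-dependent polylogarithmic regret in matrix games. The idea of profiting from an opponent's unbalanced play, which we use in Theorem~\ref{thm:opt}, appears in \cite{maiti}. Our geometric tool is the preparation theorem of Parusi\'nski \cite{parusinski} and Lion and Rolin \cite{lion}. We use it in the spirit of the Lipschitz stratifications of \cite{parusinski}.

\emph{Notation:} We write $x^\pm=\max\{\pm x,0\}$ and $\langle x\rangle=\min\{x,1-x\}$. The Bernoulli relative entropy is $\kl(\cdot,\cdot)$. The positive constants $c,C$ may change from line to line. They may depend on the known structure of the game, the prior and the tie-breaking rule, but never on $K$, the history or the opponent.

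\section{System Model}
The game has finite state and action spaces $\mathcal S,\mathcal A,\mathcal B$, a horizon $H$ and a known initial distribution $\rho$. It depends on an unknown parameter $\theta\in\Theta=(0,1)^d$. In state $s$, the players simultaneously choose $a$ and $b$. The reward $r\in[-1,1]$ and the next state $s'$ are then drawn from a finitely supported law $P_\theta(\cdot|s,a,b)$. Player 1 maximizes the total reward and player 2 minimizes it. Both observe all states, actions and rewards.

\subsection{Dynamic game preliminaries}
A policy assigns a mixed action to each state and step. Let $J^\theta_{\mu,\nu}$ be the expected reward of an episode under policies $\mu,\nu$. Put $V^\theta_{H+1}=0$ and
\begin{equation}\label{eq:dp}
V^\theta_h(s)=\max_{x}\min_{y}\E\big[r+V^\theta_{h+1}(s')\big],
\end{equation}
where $a\sim x$, $b\sim y$ and $(r,s')\sim P_\theta(\cdot|s,a,b)$. The value of the game is $v(\theta)=\sum_s\rho(s)V_1^\theta(s)$. Optimal mixed actions of the two players in \eqref{eq:dp} form an equilibrium $(\mu^\theta,\nu^\theta)$.

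By the Tarski--Seidenberg theorem, $V_h^\theta(s)$ is semialgebraic in $\theta$. We assume that ties are broken so that $\mu^\theta$ and $\nu^\theta$ are semialgebraic too. The lexicographic and minimum-norm rules have this property in every game.

\subsection{Learning Algorithms and Regret}
A learning algorithm maps the history before episode $k$, together with fresh private randomness, to a policy for that episode. Let $\theta^*$ be the true parameter and let $\mu_k,\nu_k$ be the policies used. As in \cite{yueh},
\[
\Delta_k=v(\theta^*)-J^{\theta^*}_{\mu_k,\nu_k},\qquad \Reg(K)=\sum_{k=1}^K\Delta_k .
\]
We write $\E_k,\Prob_k,\Cov_k$ for conditioning on the history before episode $k$. Inside these operators, $\theta$ denotes a draw from the posterior.

\subsection{Bayesian Framework}\label{sec:bayes}
We regard $\theta_i$ as the probability of heads of the $i$th of $d$ coins, and make two assumptions.
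\begin{enumerate}
\item Each $P_\theta(\cdot|s,a,b)$ is generated by a known finite tree. An internal node either branches with known probabilities or tosses one of the coins. The leaves carry distinct pairs $(r,s')$, so the history reveals every toss. A coin may appear at several nodes and in several trees.
\item The prior density of $\theta^*$ is
\begin{equation}\label{eq:prior}
f_1(\theta)\propto e^{\varphi(\theta)}\prod_{i=1}^d\theta_i^{\alpha_i-1}(1-\theta_i)^{\beta_i-1},
\end{equation}
where $\alpha_i,\beta_i>0$ and $\varphi$ is Lipschitz on $\Theta$.
\end{enumerate}

\begin{remark}
By stick-breaking, a categorical law with a Dirichlet prior is a tree of coins with independent Beta priors. Thus $\varphi=0$ covers independent Dirichlet priors, with any positive parameters, on transitions and finitely valued rewards. It also covers the factored Dirichlet$(1/9)$ prior of the predator--prey game in \cite{yueh}. Other choices of $\varphi$ give correlated priors.
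\end{remark}

\section{Posterior sampling and a withholding opponent}
The posterior $f_k$ before episode $k$ has the form \eqref{eq:prior}, with the observed heads and tails added to $\alpha_i$ and $\beta_i$. For these updated parameters we write
\[
n_i=\alpha_i+\beta_i,\qquad \hat\theta_i=\alpha_i/n_i,
\]
suppressing $k$. Under \emph{posterior sampling} \cite{yueh}, player 1 privately draws $\theta^k\sim f_k$ and plays $\mu_k=\mu^{\theta^k}$. In \emph{self-play}, player 2 does the same with an independent sample.

Our lower bounds concern the game $G$ with $H=1$, one state, and rewards
\[
\begin{array}{c|cc}
 & b=1 & b=2\\ \hline
a=1 & 1 & -1\\
a=2 & -1 & 1\\
a=3 & X_1 & X_2-1
\end{array}
\]
where $X_j\sim\mathrm{Bernoulli}(\theta_j)$ and the prior is uniform on $(0,1)^2$. Here $n_j-2$ counts the plays of entry $(3,j)$. Row 3 is useless when its deficit $\gamma=1-\theta_1-\theta_2$ is positive. The following opponent uses column 2 just enough to keep the estimated deficit weakly significant.

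\begin{algorithm}[H]
\caption{Withholding Opponent in $G$ \ ($\eta=10^{-4}$)}\label{alg:opp}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Set $\hat\gamma=1-\hat\theta_1-\hat\theta_2$.
\If{$n_2<n_1$ and $\hat\gamma<\sqrt{\eta\log(n_1)/n_2}$}
\State Play column 2.
\Else
\State Play column 1.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Our results are the following.

\begin{theorem}\label{thm:upper}
For every game and prior as in Section II, there is a constant $C$ with the following property. If player 1 uses posterior sampling, then for every learning algorithm of player 2 and every $K\ge2$,
\[
\E[\Reg(K)]\le C\log^3K .
\]
In self-play, $|\E[\Reg(K)]|\le C\log^3K$.
\end{theorem}

\begin{theorem}\label{thm:lower}
In $G$, if player 1 uses posterior sampling and player 2 uses Algorithm~\ref{alg:opp}, then for all large $K$,
\[
\E[\Reg(K)]\ge c\log^3K .
\]
\end{theorem}

\begin{theorem}\label{thm:opt}
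In $G$, with both players ranging over learning algorithms that may depend on $K$,
\[
\inf_{\text{player 1}}\ \sup_{\text{player 2}}\ \E[\Reg(K)]=\Theta(\log^2K).
\]
Moreover, in self-play $|\E[\Reg(K)]|=\mathcal{O}(\log^2K)$.
\end{theorem}

\begin{remark}
The constant in Theorem~\ref{thm:upper} is not explicit and may grow quickly with the size of the game. The theorem improves the dependence on $K$ in \cite{yueh}, but not the dependence on $S,A,B,H$. Theorem~\ref{thm:lower} shows that the exponent is sharp for the class. Individual games can have smaller regret.
\end{remark}

\section{Analysis}
A confidence-set analysis charges the error $|\theta^k_i-\theta^*_i|\approx n_i^{-1/2}$ for each toss of coin $i$. We keep the sign of this error, and pay only for its correlation with the sampled policy. We start with standard facts about Beta laws.

\begin{lemma}\label{lem:beta}
Let $t\sim\mathrm{Beta}(\alpha,\beta)$ have density $w$, and put $n=\alpha+\beta$, $\hat t=\alpha/n$. Then
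\begin{equation}\label{eq:stein}
\big(x(1-x)w(x)\big)'=-n(x-\hat t)\,w(x).
\end{equation}
For $r,L>0$, each of the events $t-\hat t\ge r$ and $t-\hat t\le-r$ has probability at most $e^{-2nr^2}$, and $\Prob(n\,\kl(\hat t,t)>L)\le2e^{-L}$.
\end{lemma}
\begin{proof}
Identity \eqref{eq:stein} follows by differentiation. Write $t=Y/(Y+Y')$ with independent Gamma variables of shapes $\alpha,\beta$. For $\hat t<x<1$, apply Markov's inequality to $e^{\lambda((1-x)Y-xY')}$ with $\lambda=(x-\hat t)/(x(1-x))$. This gives $\Prob(t\ge x)\le e^{-n\kl(\hat t,x)}$. The lower tail is symmetric, and Pinsker's inequality finishes the proof.
\end{proof}

For a posterior $f$ and $L\ge1$, define the box $T=\prod_iT_i$ and the error term $\varepsilon$ by
\[
T_i=\{x:n_i\,\kl(\hat\theta_i,x)\le L\},\qquad \varepsilon=(1+\max_in_i)e^{-L}.
\]
Since $\varphi$ is bounded, Lemma~\ref{lem:beta} gives $f(\Theta\setminus T)\le Ce^{-L}$.

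The opponent can make the counts $n_i$ very unequal, so we need an estimate that holds for boxes of every shape. The next lemma provides it. The function $\Psi$ plays the role of an inverse gap.

\begin{lemma}\label{lem:key}
Let $g:\Theta\to[0,1]$ be semialgebraic and fix a coin $i$. There are a constant $C$ and a measurable $\Psi:\Theta\to[1,\infty]$, both depending on $g$, such that
\begin{equation}\label{eq:tail}
\Prob(\Psi(\theta^*)>y)\le C/y\quad\text{for all }y>0,
\end{equation}
and for every posterior $f$, every $L\ge1$ and every $\theta^\circ\in T$,
\[
\big|\E_f[g(\theta)(\theta_i-\hat\theta_i)]\big|\le C\min\Big\{1,\frac{L\Psi(\theta^\circ)}{n_i}\Big\}\E_f[g]+C\varepsilon .
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:key}.
\end{proof}

Unfold an episode into a finite tree whose internal nodes are simultaneous moves, known chance moves and coin tosses. If the true parameter is $\theta'$ and the policies are $\mu^\theta$ and $\nu$, then node $e$ is reached with probability
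\[
x_e(\theta)\,y_e(\nu)\,q_e(\theta').
\]
The three factors collect the probabilities of the moves of player 1, player 2 and nature on the path to $e$. Both $x_e$ and $q_e$ are semialgebraic. Let $\mathcal E$ be the set of coin nodes, and let $i(e)$ be the coin tossed at $e$. The next lemma is a tree form of the Bellman error decomposition in \cite{osband,yueh}.

\begin{lemma}\label{lem:decomp}
There are semialgebraic functions $g_e$ with $|g_e|\le2Hx_e$ such that, for all $\theta,\theta',\nu$,
\[
v(\theta)-J^{\theta'}_{\mu^\theta,\nu}\le\sum_{e\in\mathcal E}y_e(\nu)\,g_e(\theta)\,q_e(\theta')\,(\theta_{i(e)}-\theta'_{i(e)}).
\]
\end{lemma}
\begin{proof}
Define $W_\theta$ on the tree as follows. At a terminal node it is the total reward. At a simultaneous move in state $s$ and step $h$, it is the reward so far plus $V^\theta_h(s)$. At any other node it is the mean of $W_\theta$ over the children under $\theta$. Then $|W_\theta|\le H$, and $W_\theta=v(\theta)$ at the root.

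The left side of the claim is therefore the expected total decrease of $W_\theta$ along the path. At a known chance move, the expected decrease is zero. At a simultaneous move it is at most zero, because $\mu^\theta$ is optimal in \eqref{eq:dp}. At a coin node $e$ with children $e_1$ (heads) and $e_0$ (tails), it is
\[
(\theta_{i(e)}-\theta'_{i(e)})\big(W_\theta(e_1)-W_\theta(e_0)\big).
\]
Take $g_e(\theta)=x_e(\theta)(W_\theta(e_1)-W_\theta(e_0))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Given the history, $\theta^*$, $\theta^k$ and $\nu_k$ are independent, and the first two have law $f_k$. In particular $\E_kv(\theta^*)=\E_kv(\theta^k)$. With $i=i(e)$, Lemma~\ref{lem:decomp} gives
\begin{align*}
\E_k\Delta_k\le\sum_{e\in\mathcal E}\E_k[y_e(\nu_k)]\Big(&\E_k[q_e]\,\E_k[g_e(\theta)(\theta_i-\hat\theta_i)]\\
-{}&\E_k[g_e]\,\E_k[q_e(\theta)(\theta_i-\hat\theta_i)]\Big).
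\end{align*}
Choose $N=CK\ge2$ so that $1+n_i\le N$ during the first $K$ episodes. Let $L=\log(KN)$, so that $\varepsilon\le1/K$.

Apply Lemma~\ref{lem:key} to the finitely many functions $g_e^\pm/(2H)$ and $q_e$. Let $\Psi$ be the maximum of the resulting functions, which still satisfies \eqref{eq:tail}. Let $\Psi_k$ be the infimum of $\Psi$ over the box of $f_k$. It is a function of the history.

The event $E_{k,e}$ that episode $k$ reaches $e$ has conditional probability $\E_k[x_e]\,\E_k[y_e]\,\E_k[q_e]$. Since $|g_e|\le2Hx_e$, we obtain
\[
\E_k\Delta_k\le C\sum_{e\in\mathcal E}\E_k\Big[\one_{E_{k,e}}\min\Big\{1,\frac{L\Psi_k}{n_{i(e)}}\Big\}\Big]+\frac CK .
\]
Except with probability $C/K$, the true parameter lies in the box of $f_k$. In that case the minimum is at most $L\min\{\Psi(\theta^*),N\}/n_{i(e)}$. Summing over $k$,
\begin{align*}
&\E[\Reg(K)]\\
&\quad\le C+CL\,\E\Big[\min\{\Psi(\theta^*),N\}\sum_{e\in\mathcal E}\sum_{k=1}^K\frac{\one_{E_{k,e}}}{n_{i(e)}}\Big].
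\end{align*}
Each visit to $e$ increases $n_{i(e)}$ by at least one, so the double sum is at most $C\log K$ on every path. By \eqref{eq:tail}, $\E\min\{\Psi(\theta^*),N\}\le C\log K$. Together with $L\le C\log K$, this proves the first claim. In self-play, the first claim also applies to player 2, whose regret is $-\Reg(K)$. \qed

\subsection{Withholding Opponent/Proof of Theorem \ref{thm:lower}}
We first solve $G$. Give columns 1 and 2 the signs $\sigma=1$ and $\sigma=-1$, and put
\[
m=\frac{\theta_1+\theta_2-1}2,\quad D=\frac{1+\theta_1-\theta_2}2,\quad \psi=\frac1{1+D}.
\]
Then $m=-\gamma/2$ and $\psi\in(\frac12,1)$. The three rows have mean rewards $\sigma$, $-\sigma$ and $m+\sigma D$.

If $m<0$, the unique optimal strategy of player 1 is $(\frac12,\frac12,0)$. If $m>0$, it is $(0,1-\psi,\psi)$. In both cases it earns exactly
\[
v=\psi m^+\le\tfrac13
\]
against either column, and the unique optimal strategy of player 2 has $\E\sigma=-v$. Thus a sample $\theta$ leads to row 3 with probability $x_3(\theta)=\psi\one\{m>0\}$.

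Let $w_1,w_2$ be the posterior densities of the two coins, which are independent. Define
\begin{gather*}
\pi=\Prob_k(m>0),\qquad p=\E_kx_3\in[\pi/2,\pi],\\
\Lambda=\int_0^1t(1-t)\,\psi(t,1-t)\,w_1(t)\,w_2(1-t)\,dt .
\end{gather*}

\begin{lemma}\label{lem:cov}
If player 1 uses posterior sampling in $G$, its conditional expected regret against column $j$ is
\begin{equation}\label{eq:cov}
\Cov_k(x_3,\theta_j)\ge(\Lambda-p/8)/n_j .
\end{equation}
If $\hat\gamma>0$ and $\hat\theta_1,\hat\theta_2\in[0.3,0.7]$, then
\begin{equation}\label{eq:hazard}
\frac\Lambda p\ge\frac{\log(1/\pi)-1}{100\,\hat\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
In the true game, the sampled strategy earns $v(\theta^k)-x_3(\theta^k)(\theta^k_j-\theta^*_j)$. Taking expectations identifies the regret with the covariance. Integration by parts in $\theta_j$, using \eqref{eq:stein}, gives
\[
n_j\Cov_k(x_3,\theta_j)=\Lambda+\E_k\big[\theta_j(1-\theta_j)\,\partial_j\psi\,\one\{m>0\}\big].
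\]
Since $|\partial_j\psi|\le\psi/2$, this proves \eqref{eq:cov}.

The densities $w_1,w_2$ are log-concave. Hence so are the density $w$ and the survival function $F$ of $\theta_1+\theta_2$. A log-concave variable exceeds its mean with probability at least $1/e$ \cite[Lemma 5.4]{lovasz}. Concavity of $\log F$ therefore gives
\[
-1\le\log F(1-\hat\gamma)\le\log\pi+\hat\gamma\,w(1)/\pi .
\]
The function $w_1(t)w_2(1-t)/w(1)$ is a Beta density with parameters $\alpha_1+\beta_2-1$ and $\beta_1+\alpha_2-1$. Both are at least $0.15(n_1+n_2)$, and their sum is $n_1+n_2-2$. The mean of $t(1-t)$ under this density is thus at least $0.15^2$. As $\psi\ge\frac12$, we get $\Lambda\ge w(1)/100$, and \eqref{eq:hazard} follows from $p\le\pi$.
\end{proof}

Let $(a_k,b_k)$ be the actions in episode $k$. Row 3 is played with conditional probability $p$, independently of $b_k$, and
\begin{equation}\label{eq:harm}
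\sum_{k=1}^K\frac{\one\{a_k=3\}}{n_{b_k}}\le2\log(K+1).
\end{equation}
So, against any opponent, \eqref{eq:cov} yields
\begin{equation}\label{eq:sum}
\E[\Reg(K)]\ge\E\sum_{k=1}^K\frac{\one\{a_k=3\}}{n_{b_k}}\,\frac\Lambda p-C\log K .
\end{equation}
All terms of this sum are nonnegative. We may therefore restrict attention to true parameters in
\[
R_K=\{\theta:\ 0.4\le\theta_1\le0.6,\ \ K^{-1/10}\le\gamma\le1/40\}.
\]
For large $K$ we have $\int_{R_K}d\theta/\gamma\ge c\log K$. It suffices to show that, given $\theta^*\in R_K$ with deficit $\gamma$, the sum in \eqref{eq:sum} has expectation at least $c\log^2(K)/\gamma$.

Put $\ell=\eta\log(K+1)$ and $\kappa=\sqrt{\ell/n_2}$. Generate all tosses of both coins in advance. Let $\mathcal G$ be the event that
\[
|\hat\theta_j-\theta^*_j|\le\tfrac1{10}\sqrt{\ell/n_j}\quad\text{for }j=1,2\text{ and all }n_j\le K+2 .
\]
The quantity $n_j(\hat\theta_j-\theta_j^*)$ is within $1$ of a centered Bernoulli sum. Hoeffding's maximal inequality on dyadic blocks of $n_j$ gives $\Prob(\mathcal G^c|\theta^*)\le Ce^{-\ell/400}\log K$, which tends to zero. From now on assume that $\mathcal G$ holds and that $K$ exceeds an absolute constant.

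\emph{Step 1: Entry $(3,2)$ is rarely observed.} Algorithm~\ref{alg:opp} keeps $n_2\le n_1$, so
\begin{equation}\label{eq:close}
|\hat\gamma-\gamma|\le\kappa/5 .
\end{equation}
Column 2 is played only if $\hat\gamma<\kappa$, which forces $n_2<1.44\,\ell/\gamma^2$. Hence, at all times,
\[
n_2\le2\ell/\gamma^2<K^{1/3},\qquad \hat\gamma\le(\sqrt2+\tfrac15)\kappa\le2\kappa .
\]

\emph{Step 2: Row 3 is never ruled out.} We claim that $\pi\ge K^{-1/4}$ at all times.

Suppose first that $\kappa\le1/30$. The interval $[\hat\theta_2-3\kappa,\hat\theta_2+3\kappa]$ lies in $[0.2,0.8]$ and has posterior mass at least $\frac12$. We have
\[
w_2(x)\propto\frac{e^{-n_2\kl(\hat\theta_2,x)}}{x(1-x)},\qquad \kl(\hat\theta_2,x)\le\frac{(x-\hat\theta_2)^2}{x(1-x)},
\]
so $w_2$ varies on this interval by a factor of at most $2e^{57\ell}$. Thus $\Prob_k(\theta_2\ge\hat\theta_2+2\kappa)\ge e^{-57\ell}/24$. Also $\Prob_k(\theta_1>\hat\theta_1)\ge1/e$. By Step 1 these two events imply $m>0$, so $\pi\ge ce^{-57\ell}$.

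Suppose next that $\kappa>1/30$, so that $n_2<900\ell$. The posterior of $\theta_j$ stochastically dominates $\mathrm{Beta}(1,n_j)$. Hence $\Prob_k(\theta_2>0.7)\ge0.3^{900\ell}$. Likewise $\Prob_k(\theta_1>0.3)\ge0.7^\ell$ if $n_1\le\ell$. If $n_1>\ell$, then $\hat\theta_1\ge0.3$ and this probability is at least $1/e$.

In all cases $\pi\ge ce^{-1100\ell}=c(K+1)^{-0.11}$, which proves the claim.

\emph{Step 3: Entry $(3,1)$ is played often.} Given $\theta^*$ and the tosses, player 1 still samples from $f_k$. By Step 2, the number of plays of row 3 dominates a $\mathrm{Binomial}(K,K^{-1/4}/2)$ variable. It exceeds $K^{2/3}$ with probability at least $\frac12$. In that case Step 1 shows that for every integer $n\in[K^{1/3},K^{1/2}]$, some episode has $(a_k,b_k)=(3,1)$ and $n_1=n$.

\emph{Step 4: Each such episode contributes enough.} In such an episode $n_2<n_1$ and column 1 was chosen. Therefore
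\[
\hat\gamma\ge\sqrt{\eta\log(n_1)/n_2}\ge\kappa/2 .
\]
By \eqref{eq:close}, $\gamma\ge0.6\hat\gamma\ge0.3\kappa$. In particular $\kappa\le1/12$ and $\hat\theta_1,\hat\theta_2\in[0.3,0.7]$. The event $m>0$ requires $\theta_j-\hat\theta_j\ge\kappa/4$ for some $j$, so Lemma~\ref{lem:beta} gives $\pi\le2e^{-\ell/8}$. Now \eqref{eq:hazard} yields $\Lambda/p\ge c\ell/\gamma$.

With conditional probability at least $\frac14$, the sum in \eqref{eq:sum} is thus at least
\[
\frac{c\ell}\gamma\sum_{K^{1/3}\le n\le K^{1/2}}\frac1n\ \ge\ \frac{c\log^2K}\gamma .
\]
Integrating over $R_K$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:opt}}
Let $K$ be large. Write $\bar m,\bar D,\bar v$ for the posterior means of $m,D,v$.

\emph{Upper bounds.} Let $j_0$ be a column with the smaller count, and now put $\kappa=\sqrt{\log(K)/n_{j_0}}$. By Lemma~\ref{lem:beta}, with posterior probability at least $1-4K^{-2}$,
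\begin{equation}\label{eq:conc}
|\theta_j-\hat\theta_j|<\kappa\ \ (j=1,2),\quad\text{and hence}\quad|m-\bar m|<\kappa .
\end{equation}
We will establish the inequality
\begin{align}
\E_k\Delta_k\le{}&C\,\E_k\Big[\frac{\one\{a_k=3\}}{n_{b_k}}\Big]+\frac C{K^2}\notag\\
&+C\kappa\,\one\{|\bar m|<\kappa\}\,\Prob_k(a_k=3,\ b_k=j_0).\label{eq:goal}
\end{align}
It implies regret $\mathcal{O}(\log^2K)$, as follows. The first line sums to $\mathcal{O}(\log K)$ by \eqref{eq:harm}. In the expectation of the second line, \eqref{eq:conc} lets us replace $|\bar m|<\kappa$ by $|m(\theta^*)|<2\kappa$ at a total cost of $\mathcal{O}(1)$. Each value of $n_{j_0}$ occurs in at most two episodes with $(a_k,b_k)=(3,j_0)$, and $m(\theta^*)$ has a bounded density. The second line therefore sums to at most $C\sum_{n\le K+1}\log(K)/n$.

Consider the following algorithm for player 1.
\begin{enumerate}
\item If $\bar m\le-\kappa$, play $(\frac12,\frac12,0)$. The regret is $\bar v\le CK^{-2}$.
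\item If $\bar m\ge\kappa$, play row 3 with probability $\E_k\psi\ge\frac12$ and row 2 otherwise. By \eqref{eq:conc} and \eqref{eq:stein}, the regret against column $j$ is
\[
\E_k[\psi m^-]+\Cov_k(\psi,\theta_j)\le CK^{-2}+1/(8n_j).
\]
\item If $|\bar m|<\kappa$, let $\sigma_0$ be the sign of the column other than $j_0$, and let $\tau=\min\{\frac12,3\kappa\}$. Play the mixed action $x$ with $x_3=\frac14$ and $x_1-x_2=\sigma_0\tau-\bar D/4$.
\end{enumerate}
In the third case, the expected reward is $\bar m/4+\sigma\sigma_0\tau$, while $\bar v\le\min\{\frac13,2\kappa+CK^{-2}\}$. Against the column with sign $\sigma_0$, the reward is at least $\min\{\frac38,2\kappa\}$, so the regret is at most $CK^{-2}$. Against $j_0$, the regret is at most $6\kappa+CK^{-2}$. Thus \eqref{eq:goal} holds against every opponent.

In self-play, the regret against column $j$ is $\Cov_k(x_3,\theta_j)$. Up to $CK^{-2}$, \eqref{eq:conc} bounds it in the same three cases by $0$, $1/(8n_j)$ and $p\kappa$. In the second case $p\ge\frac14$. Since $v\le\frac13$, player 2 uses each column with probability at least $\frac13$, so $\Prob_k(a_k=3,b_k=j_0)\ge p/3$. Hence \eqref{eq:goal} holds again. Finally, \eqref{eq:sum} gives $\E[\Reg(K)]\ge-C\log K$.

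\emph{Lower bound.} Let player 1 use any learning algorithm. Put
\[
\omega_k=\min\{\E_km^+,\E_km^-\},\qquad \lambda=1-\omega_k/\E_km^+ .
\]
Let player 2 randomize with $\E_k\sigma=-\lambda\bar v$. Since $v\ge m^+/2$, the regret of rows 1 and 2 is at least $(1-\lambda)\bar v\ge\omega_k/2$.

The identity $v(1+D)=m^+$ gives $\bar v\bar D=\E_km^+-\bar v-\Cov_k(v,D)$. So the regret of row 3 is
\begin{align*}
&\bar v-\bar m+\lambda\bar v\bar D\\
&\quad=\E_km^--(1-\lambda)(\E_km^+-\bar v)-\lambda\Cov_k(v,D)\\
&\quad\ge\tfrac12\E_km^--C(1/n_1+1/n_2),
\end{align*}
where we used that $v$ and $D$ are Lipschitz. Each column has probability at least $\frac13$. By \eqref{eq:harm}, the error terms therefore have expected sum $\mathcal{O}(\log K)$ over the plays of row 3. If $N_3$ is the number of these plays, we conclude that
\begin{align}
\E[\Reg(K)]\ge{}&\frac14\E[N_3\,m^-(\theta^*)]+\frac14\sum_{k=1}^K\E\omega_k\notag\\
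&-C\log K .\label{eq:test}
\end{align}

The rest is a change of measure in the manner of \cite{lai}. Let $A_k$ be the event that $\bar m>0$ in episode $k$. Then
\[
\E\omega_k=\E\big[m^-(\theta^*)\one_{A_k}+m^+(\theta^*)\one_{A_k^c}\big].
\]
Pair each $\theta\in R_K$ with $\theta'=(\theta_1,\theta_2+2\gamma)$. This map preserves area, and $m(\theta')=-m(\theta)=\gamma/2$. By the chain rule, the relative entropy between the laws of the history under $\theta$ and $\theta'$ is at most $C\gamma^2\E_\theta N_3$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{lattimore} gives
\[
\Prob_\theta(A_k)+\Prob_{\theta'}(A_k^c)\ge\tfrac12e^{-C\gamma^2\E_\theta N_3}.
\]
The first two terms of \eqref{eq:test} are therefore at least
\[
c\int_{R_K}\gamma\big(\E_\theta N_3+Ke^{-C\gamma^2\E_\theta N_3}\big)\,d\theta .
\]
If $C\gamma^2\E_\theta N_3\ge\frac12\log K$, the integrand is at least $c\log(K)/\gamma$. Otherwise it is at least $\gamma\sqrt K\ge K^{3/10}/\gamma$. The integral is thus at least $c\log^2K$. \qed

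\section{Conclusions}
For a fixed Dirichlet prior, an opponent without private information can take at most $\mathcal{O}(\log^3K)$ from a posterior sampling agent. It can reach this order by keeping an action almost, but not entirely, ruled out. In our example, neither self-play nor the best algorithm incurs the third logarithm, so the two settings of \cite{yueh} can have different orders of regret. We do not know whether the constant in Theorem~\ref{thm:upper} can be made polynomial in $S,A,B,H$ for standard Dirichlet priors, or whether self-play has regret $\mathcal{O}(\log^2K)$ in every game.

\appendices

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
When one coordinate $t$ changes, we move the other coordinates $u$ so that no discontinuity of $g$ is crossed. The following lemma does this while keeping the relative change of any prescribed functions small. ``Subanalytic'' always means globally subanalytic, which includes semialgebraic.

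\begin{lemma}\label{lem:charts}
Let $\mathcal F$ be a finite set of subanalytic functions of $(z,t,u)\in(0,1)^p\times(0,1)\times(0,1)^r$. There is a constant $C$ such that for each $z$ there is a set $Z(z)\subset\mathbb R$ of at most $C$ points, containing $0$ and $1$, with the following properties. The distance $\delta=\mathrm{dist}(t,Z(z))$ is measurable in $(z,t)$. For each component $I$ of $(0,1)\setminus Z(z)$, there are finitely many $C^1$ maps $\Phi:I\times(0,1)^r\to(0,1)^r$ such that:
\begin{enumerate}
\item For each $t\in I$, the maps $\Phi(t,\cdot)$ are diffeomorphisms onto disjoint open sets whose union has full measure.
\item If $Y(t,\lambda)$ is $\det D_\lambda\Phi(t,\lambda)$, or $F(z,t,\Phi(t,\lambda))$ with $F\in\mathcal F$, then $Y$ is $C^1$ and
\begin{equation}\label{eq:slow}
|\partial_tY|\le C|Y|/\delta .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:charts}.
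\end{proof}

Write $\theta=(t,u)$ with $t=\theta_i$, and write $\theta^\circ=(t^\circ,z)$. Apply Lemma~\ref{lem:charts} to the functions
\[
g(t,u),\quad u_j,\quad 1-u_j,\quad u_j-z_j\qquad(j\ne i).
\]
These do not involve the posterior. Define
\[
\Psi(t,z)=\frac{\langle t\rangle}{\mathrm{dist}(t,Z(z))}\ \ge1 .
\]

\emph{Step 1: The tail of $\Psi$.} Suppose that $\Psi(t,z)>y\ge2$. Then some $\zeta\in Z(z)$ satisfies $|t-\zeta|<\langle t\rangle/y$. Hence $\zeta\in(0,1)$ and
\[
\Big|\log\frac t{1-t}-\log\frac\zeta{1-\zeta}\Big|\le\frac4y .
\]
Under \eqref{eq:prior}, the conditional density of $\log(t/(1-t))$ given the other coordinates is uniformly bounded. Since $|Z(z)|\le C$, this proves \eqref{eq:tail}.

\emph{Step 2: The size of the box.} Put $\kappa_j=\sqrt{L/n_j}$. Relative entropy dominates squared Hellinger distance. So for $x\in T_j$, both $|\sqrt x-\hat\theta_j^{1/2}|$ and $|\sqrt{1-x}-(1-\hat\theta_j)^{1/2}|$ are at most $\kappa_j$. It follows that
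\begin{equation}\label{eq:width}
|x-x'|\le4\kappa_j\big(\sqrt{\langle x\rangle}+\kappa_j\big)\qquad(x,x'\in T_j).
\end{equation}

\emph{Step 3: Integrating out $u$.} Let $w_j$ be the Beta density with the posterior parameters $\alpha_j,\beta_j$. Define the bounded function
\[
X(t)=\int g(t,u)\,e^{\varphi(t,u)}\prod_{j\ne i}w_j(u_j)\,du .
\]
We claim that $X$ is locally Lipschitz outside $Z(z)$, with
\begin{equation}\label{eq:logder}
|X'(t)|\le\frac{CL}{\delta(t)}\big(X(t)+\varepsilon\big)\quad\text{a.e.}
\end{equation}

Substitute $u=\Phi(t,\lambda)$ for each map $\Phi$, and let $\Gamma(t,\lambda)$ be the resulting integrand, including the Jacobian. By \eqref{eq:slow},
\[
|\partial_tu_j|\le\frac C\delta\min\{\langle u_j\rangle,|u_j-z_j|\}.
\]
Also,
\[
(\log w_j)'(x)=\frac{n_j(\hat\theta_j-x)+2x-1}{x(1-x)} .
\]
Hence $|\partial_t\log w_j(u_j)|\le C(1+M_j)/\delta$, where
\[
M_j=n_j|u_j-\hat\theta_j|\min\Big\{1,\frac{|u_j-z_j|}{\langle u_j\rangle}\Big\}\le n_j .
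\]
Suppose that $u_j\in T_j$. Both $\hat\theta_j$ and $z_j$ lie in $T_j$ as well. Then \eqref{eq:width} gives $M_j\le64L$ if $\langle u_j\rangle\ge\kappa_j^2$, and $M_j\le8L$ otherwise.

The factor $g$ and the Jacobian satisfy \eqref{eq:slow}. The function $\varphi(t,\Phi)$ is locally Lipschitz in $t$, with derivative at most $C/\delta$ in absolute value. Altogether, for almost every $t$,
\[
|\partial_t\Gamma|\le\frac C\delta\Big(L+\sum_{j\ne i}n_j\one\{u_j\notin T_j\}\Big)\Gamma .
\]
Integrate over $\lambda$ and over $[t_1,t_2]\subset I$, sum over the maps, and undo the substitution. Since $w_j$ has mass at most $2e^{-L}$ outside $T_j$,
\[
|X(t_2)-X(t_1)|\le\int_{t_1}^{t_2}\frac C\delta\,(LX+\varepsilon)\,dt .
\]
This proves the claim.

\emph{Step 4: Integrating out $t$.} Let $\E$ now denote expectation over $t\sim w_i$. The posterior is $e^\varphi\prod_jw_j$ divided by a constant in $[c,C]$, and trivially $|\E_f[g(\theta)(\theta_i-\hat\theta_i)]|\le\E_f[g]$. It therefore suffices to prove
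\begin{equation}\label{eq:last}
\big|\E[X(t)(t-\hat\theta_i)]\big|\le C\kappa_i^2\,\Psi(\theta^\circ)(\E X+\varepsilon)+C\varepsilon
\end{equation}
when $\Psi(\theta^\circ)<\infty$. Put $s=\langle t^\circ\rangle$ and $\delta^\circ=\delta(t^\circ)\le s$, so that $\Psi(\theta^\circ)=s/\delta^\circ$. Let $\tau$ be the length of $T_i$. By \eqref{eq:width}, $\tau\le8\kappa_i(\sqrt s+\kappa_i)$.

Suppose that $\delta^\circ\ge2\tau$. On $T_i$ we then have $\delta\ge\delta^\circ/2$ and $t(1-t)\le2s$. Let $\tilde X$ be $X$ composed with the projection onto $T_i$. Replacing $X$ by $\tilde X$ changes the left side of \eqref{eq:last} by at most $Ce^{-L}$. By \eqref{eq:stein} and \eqref{eq:logder},
\begin{align*}
\big|\E[\tilde X(t)(t-\hat\theta_i)]\big|&=\frac{|\E[t(1-t)\tilde X'(t)]|}{n_i}\\
&\le\frac{CLs}{n_i\delta^\circ}(\E X+\varepsilon),
\end{align*}
which gives \eqref{eq:last}.

Suppose instead that $\delta^\circ<2\tau$. The left side of \eqref{eq:last} is at most $\tau\E X+Ce^{-L}$. If $s\le\kappa_i^2$, then $\tau\le16\kappa_i^2$. Otherwise $\tau\le16\kappa_i\sqrt s$, and so
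\[
\tau\le2\tau^2/\delta^\circ\le512\,\kappa_i^2s/\delta^\circ .
\]
In both cases $\tau\le C\kappa_i^2\Psi(\theta^\circ)$, which again gives \eqref{eq:last}. \qed

\section{Proof of Lemma \ref{lem:charts}}\label{app:charts}
We use the preparation theorem of \cite{parusinski,lion}, in the form given in \cite[Theorem 2.4]{cluckers}.

\smallskip
\emph{Preparation theorem.} Let $\mathcal F$ be a finite set of subanalytic functions of $(x,y)\in(0,1)^n\times(0,1)$. The domain has a finite partition into subanalytic graphs over $x$ and bands
\[
\{(x,y):x\in Q,\ y_0(x)<y<y_1(x)\},
\]
with $Q,y_0,y_1$ subanalytic, such that the following holds. Each band has a subanalytic center $\zeta:Q\to\mathbb R$ whose graph does not meet the band. On the band, with $\tilde y=|y-\zeta(x)|$, each $F\in\mathcal F$ has the form
\begin{equation}\label{eq:prep}
F=\xi_0(x)\,\tilde y^{\,r_0}\,U\big(\xi_1(x)\tilde y^{\,r_1},\dots,\xi_N(x)\tilde y^{\,r_N}\big).
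\end{equation}
Here the $\xi_j$ are subanalytic and the $r_j$ are rational. The argument of $U$ is bounded, and $U$ is analytic and nonzero on a neighborhood of the closure of the range of that argument.

\smallskip
Call a $C^1$ function \emph{slow} if it satisfies \eqref{eq:slow} with a constant that does not depend on $z$. The following operations preserve slowness:
\begin{itemize}
\item products;
\item powers of the absolute value of a function without zeros;
\item sums of two functions that never have opposite signs;
\item substitution into a function $U$ as in \eqref{eq:prep}.
\end{itemize}
For the last operation, note that the arguments of $U$, its gradient and $1/U$ are all bounded. We now use induction on $r$.

For $r=0$, prepare $\mathcal F$ in the variable $t$. Let $Z(z)$ consist of $0$, $1$, and the endpoints and centers of all bands over $z$. These points are given by finitely many subanalytic functions, so $\delta$ is measurable. Each component $I$ lies in one band. On $I$, the function $t-\zeta(z)$ is slow because $|t-\zeta(z)|\ge\delta$. By \eqref{eq:prep}, every $F\in\mathcal F$ is slow.

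For $r\ge1$, prepare $\mathcal F$ in $y=u_r$, with $x=(z,t,u_1,\dots,u_{r-1})$. For each band, take the indicator $\one_Q$, the functions
\[
y_0,\quad y_1-y_0,\quad y_0-\zeta,\quad y_1-\zeta,
\]
and all the coefficients $\xi_j$, extended by zero outside $Q$. Apply the induction hypothesis to this finite family. It yields the sets $Z(z)$ and maps $\Phi'$.

Along a map $\Phi'$, each $\one_Q$ is continuous on a connected domain and hence constant. For each band on which this constant is $1$, define
\[
\Phi=\big(\Phi',\ (1-\lambda_r)y_0+\lambda_ry_1\big),\qquad\lambda_r\in(0,1),
\]
where $y_0,y_1$ are evaluated at $(z,t,\Phi')$. The bands partition each vertical fiber up to finitely many points. Property 1 thus follows from the induction hypothesis and Fubini's theorem.

The Jacobian of $\Phi$ is that of $\Phi'$ times $y_1-y_0$, so it is slow. Moreover,
\[
y-\zeta=(1-\lambda_r)(y_0-\zeta)+\lambda_r(y_1-\zeta).
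\]
The center lies outside the band, so the two terms never have opposite signs and their sum is nonzero. Therefore $\tilde y$ is slow. By \eqref{eq:prep}, so is every $F\in\mathcal F$, which is property 2. \qed

\end{document}
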